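# Upper and Lower Bounds of Order τ log τ / log log τ for Estimating Opinion Disagreement on Networks with Relaxation Time τ

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy DeGroot model, the opinion disagreement $\delta$ measures the long-run spread of opinions. Xu, Sun, Zhu, Zhang and Zhang estimate it on an $N$-node network with additive error $(\sqrt N+1)\epsilon$, in time that grows with $\sqrt N$ and with the fourth power of a walk length. We consider connected, non-bipartite, undirected weighted networks in which no node has more than half of the total degree. Given a bound $\tau$ on the relaxation time, and access to stationary probabilities, random neighbors and degree-proportional node samples, we estimate $\delta$ to *relative* error $\epsilon$, with constant success probability, in time
$$O\Big(\frac{\tau}{\epsilon^2}\Big(\frac{\log\tau}{\log\log\tau}+\log\frac1\epsilon\Big)\Big).$$
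If all stationary probabilities lie below a threshold of order $1/(\tau\log^2(4/\epsilon))$, the term $\log(1/\epsilon)$ disappears, and uniform node samples suffice on simple unweighted graphs. Conversely, for large $\tau$ and small $\epsilon$, we prove that $\Omega(\tau\epsilon^{-2}\log\tau/\log\log\tau)$ queries are necessary on sufficiently large sparse simple graphs satisfying this condition.

## I. Introduction

Opinions in a social network are shaped by social influence and by random outside events. The DeGroot model [2] describes influence as repeated averaging over neighbors, and its noisy extension [3] perturbs every opinion at every step. The noise prevents consensus. The spread that remains is the opinion disagreement $\delta$, which depends on the network through the hitting times of a two-step random walk [4].

Computing $\delta$ from the spectrum is too expensive on large networks. Xu, Sun, Zhu, Zhang and Zhang [1] therefore proposed a sampling algorithm. Their main theorem gives
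$$|\hat\delta-\delta|\le(\sqrt N+1)\epsilon\qquad\text{in time}\qquad O\big(\ell_0^4\sqrt N\log^{3/2}N/\epsilon^2\big),$$
with high probability. The truncation length $\ell_0$ is at least of the order of the relaxation time. For an additive error $\alpha$, this bound becomes $O(\ell_0^4N^{3/2}\log^{3/2}N/\alpha^2)$. This leaves open whether the network size has to enter at all, and how the cost must depend on the relaxation time.

We answer both questions for the graphs and queries specified in Section III. Let $\tau$ be a given bound on the relaxation time, let $\eta$ be the failure probability, and put
$$\Lambda=\frac{\log_2\tau}{\log_2\log_2\tau},\qquad \ell=\lceil\tau\ln(4/\epsilon)\rceil .$$
Call a node *light* if its stationary probability is at most $\tau/\ell^2$, and *heavy* otherwise. The paper makes three contributions.

(i) With degree-proportional node samples, we obtain relative error $\epsilon$ in time $O(\tau\epsilon^{-2}(\Lambda+\log\frac1\epsilon)\log\frac1\eta)$. If all nodes are light, the time is $O(\tau\epsilon^{-2}\Lambda\log\frac1\eta)$ (Theorem 5.7).

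(ii) On simple unweighted graphs, the uniform node samples used in [1] also give a time independent of $N$. If all nodes are promised to be light, the bound is the same as in (i) (Theorem 5.8).

(iii) For large $\tau$ and small $\epsilon$, every algorithm needs $\Omega(\tau\epsilon^{-2}\Lambda\log\frac1\eta)$ queries on sufficiently large sparse simple graphs with only light nodes (Theorem 6.4).

In this range, (i) is therefore optimal up to a constant factor when all nodes are light. It is also optimal with heavy nodes allowed, provided $\epsilon\ge2^{-\Lambda}$.

For a direct comparison with [1], note that $\delta\le\tau$. By (i), additive error $\alpha<\tau$ costs $\tau^3/\alpha^2$ up to logarithmic factors. On a weighted graph without a degree-proportional sampler, one can first build the sampler from the degrees in $O(N)$ time [19].

## II. Related Work

The hitting-time formula for $\delta$ is due to Jadbabaie and Olshevsky [4]. To our knowledge, [1] contains the only earlier sublinear algorithm for $\delta$. It also gives a Laplacian-solver algorithm that is nearly linear in the number of edges.

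Truncated walks have been used for the closely related Kemeny constant by Li, Huang and Lee [5], and by Xia and Zhang [6], whose bound also contains $\sqrt N$ and the fourth power of the walk length. Sampling return probabilities at random nodes is an established way to estimate spectral quantities [7], [8]. Applied to $\delta$ with degree-proportional starting nodes, it gives $\tau^2/\epsilon^2$ up to logarithms. The difficulty lies in removing the second factor $\tau$ and identifying what replaces it.

For effective resistance, Cai, Chen and Peng [9] prove linear lower bounds without an expansion assumption. Cui, Wei and Yang [10] determine the single-pair query complexity in terms of the spectral gap, up to logarithms.

We use several known tools:

- a ballot-type stopping rule [11], run at many scales in the manner of Levin's work-investment strategy [12];
- waiting times as estimates of reciprocal probabilities, as in Karp, Luby and Madras [13];
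- randomized truncation of a series [14];
- hitting-time estimates of Aldous and Brown [15], which we reprove in the form needed;
- reaching high-degree nodes through a neighbor of a uniform node, as in Eden and Rosenbaum [16].

Our lower bound adds up the information obtained from independent gadgets, in the spirit of Lee and Valiant's analysis of coin mixtures [17]. The main new ingredients are the screening procedure of Section V-B, which uses reversibility to skip most scales, and the construction of Section VI, which shows that no further saving is possible.

## III. Preliminaries

This section fixes the notation and the access model, and collects the random-walk estimates used later.

### A. Graph and Matrix Notation

Let $\mathcal G$ be a connected, non-bipartite, undirected weighted graph with $N$ nodes and $M$ edges. Write $\mathbf A=(a_{ij})$ for its adjacency matrix, $d_i$ for the degrees, $d_{\rm sum}$ for their sum and $\mathbf D$ for the degree matrix. The transition matrix $\mathbf P=\mathbf D^{-1}\mathbf A$ has stationary distribution $\pi_i=d_i/d_{\rm sum}$. We allow loops but assume $\pi_i\le1/2$ for all $i$, which always holds without loops.

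Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$ be the eigenvalues of $\mathbf S=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, with orthonormal eigenvectors $\psi_k$. Put $\lambda=\max_{k\ge2}|\lambda_k|$ and $\mathbf Q=\mathbf P^2$. By the *relaxation time* we mean $1/(1-\lambda^2)$.

### B. Access to the Graph

An algorithm receives $N$, $d_{\rm sum}$, $\epsilon\in(0,1)$, $\eta\in(0,1/3]$ and a bound $\tau\ge1/(1-\lambda^2)$. After rounding up, $\tau$ is a power of two and at least 16. Each of the following queries takes unit time:

- the degree of a node already seen;
- a random neighbor of such a node, drawn according to $\mathbf P$;
- a node sample, either *stationary* (drawn from $\pi$) or *uniform*, as specified in each theorem.

Arithmetic and drawing a uniform random number also take unit time. All implicit constants are absolute.

### C. Random Walks on a Graph

Until Section VI, a *walk* has transition matrix $\mathbf Q$, so one step takes two neighbor queries. Fix a node $i$ and define
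$$u_t=(\mathbf Q^t)_{ii},\qquad b_t=u_t-\pi_i=\sum_{k\ge2}\lambda_k^{2t}\psi_{ki}^2,\qquad Z_i=\sum_{t\ge0}b_t .$$
For a walk started at $i$, let $R_1,R_2,\dots$ be the times between successive visits to $i$, and let $V(t)$ count the visits during $[0,t)$. Put
$$G(t)=\mathbb EV(t)=\sum_{s<t}u_s,\qquad g(t)=G(t)/t,\qquad m(t)=\mathbb E\min(R_1,t).$$

**Lemma 3.1.** The following hold for all integers $t\ge1$.

(a) The sequences $u_t$ and $g(t)$ are nonincreasing, $1/2\le Z_i\le\tau$, and $\sum_{s\ge t}b_s\le e^{-t/\tau}Z_i$.

(b) $G(t)\le Z_i+t\pi_i$ and $G(\tau)\ge Z_i/2+\tau\pi_i$.

(c) $1\le g(t)m(t)\le2$ and $\mathbb EV(t)^2\le2G(t)^2$.

**Proof.** We have $b_0=1-\pi_i\in[1/2,1]$ and $0\le b_{s+1}\le(1-1/\tau)b_s$. This gives (a), and (b) follows from (a).

The variable $V(t)$ is the least $n$ with $\sum_{k\le n}\min(R_k,t)\ge t$. At that index the sum lies in $[t,2t]$, so Wald's identity gives $t\le G(t)m(t)\le2t$. Finally, $\mathbb EV(t)^2\le2\sum_{s\le s'<t}u_su_{s'-s}\le2G(t)^2$. $\square$

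Let $T\ge0$ be the first time that a walk started from $\pi$ is at $i$. We use the identity
$$\pi_i\,\mathbb ET=\sum_{t\ge0}(u_t-\pi_i)=Z_i,\tag{1}$$
which holds for every finite irreducible aperiodic chain [18, Ch. 2].

**Lemma 3.2** (cf. [15]). We have $\mathbb ET^2\le2\,\mathbb ET\,(\mathbb ET+\tau)$ and $\mathbb P(T\le\ell)\,\mathbb ET^2\le4\ell\,\mathbb ET$.

**Proof.** Delete row and column $i$ of $\mathbf S^2$. The remaining matrix has eigenvalues $1>x_1\ge x_2\ge\dots\ge0$. Extend its orthonormal eigenvectors $\varphi_k$ by zero at $i$, and put $\alpha_k=\langle\varphi_k,\psi_1\rangle^2$. Then $\mathbb P(T>t)=\sum_k\alpha_kx_k^t$.

Let $\Theta=1/(1-x_1)$. Since $1/\Theta=\varphi_1^\top(\mathbf I-\mathbf S^2)\varphi_1\ge(1-\alpha_1)/\tau$, we have $\alpha_1\ge1-\tau/\Theta$. Hence
$$\mathbb ET\ge\alpha_1\Theta\ge\Theta-\tau,\qquad \mathbb P(T\le\ell)\le1-\alpha_1x_1^\ell\le\frac{\tau+\ell}{\Theta}\le\frac{2\ell}\Theta .$$
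Both claims now follow from $\mathbb ET^2=\sum_k\alpha_k(1+x_k)/(1-x_k)^2\le2\Theta\,\mathbb ET$. $\square$

## IV. Noisy DeGroot Model

Opinions evolve by $x(t+1)=\mathbf Px(t)+\zeta(t)$. The noise vectors $\zeta(t)$ are independent and identically distributed, with mean zero and identity covariance. The opinion disagreement is
$$\delta=\limsup_{t\to\infty}\sum_i\pi_i\operatorname{Var}\Big(x_i(t)-\sum_j\pi_jx_j(t)\Big).$$
The formula of [4], in the form given in [1, Eq. (8)], reads
$$\delta=\sum_i\pi_iZ_i .\tag{2}$$
In particular, $1/2\le\delta\le\tau$.

## V. Fast Approximation Algorithm for Opinion Disagreement

By (2), it suffices to estimate $Z_i$ at a random node. We cannot afford a walk of length $\tau$ at every sampled node. Instead we retain node $i$ with probability of order $g(\tau)$, which is of order $Z_i/\tau$ for a light node, and then correct for this selection. The node $i$ is fixed in Sections V-A to V-C.

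### A. A Test for the Return Frequency

For an integer $K\ge1$, let $\nu=\min\{n\ge1:R_1+\dots+R_n>nK\}$, possibly infinite. Let $\sigma_K$ be the least power of two that is at least $\min(\nu K,\tau)$.

The procedure $\mathrm{Test}(K)$ runs a walk from $i$ and checks at each time $nK$ whether there have been at least $n$ returns. It stops at the first failed check or at time $\tau$, and returns $\sigma_K$. We pad it to take exactly $\sigma_K$ steps.

**Lemma 5.1.** Let $t\le\tau$ be a power of two.

(a) $\mathbb P(\sigma_K<t)\le2/(Kg(t))$.

(b) $\mathbb E\min(\sigma_K,t)\le2KG(t)$, and hence $\mathbb P(\sigma_K\ge t)\le2Kg(t)$.

(c) If $Kg(t)\le1/2$, then $\mathbb E\sigma_K\le4KG(t)$.

**Proof.** (a) If $\sigma_K<t$, then $\nu K<t$, and so $\sum_{k\le\nu}\min(R_k,t)>\nu K$. The running averages of i.i.d. nonnegative variables form a reverse martingale. By Doob's maximal inequality, the probability that they ever exceed $K$ is at most their mean divided by $K$. Here this is $m(t)/K\le2/(Kg(t))$.

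(b) Put $n=V(t)$, so that $R_1+\dots+R_n\ge t$. If $nK<t$, then $\nu\le n$. In every case $\min(\nu K,t)\le KV(t)$. Rounding up costs at most a factor two.

(c) We have $m(t)\ge2K$. For $\nu'=\min(\nu,n)$, the definition of $\nu$ gives $\sum_{k\le\nu'}\min(R_k,t)\le\nu'K+t$. Wald's identity yields $\mathbb E\nu'\le2t/m(t)\le2G(t)$. Let $n\to\infty$ and use $\sigma_K\le2\nu K$. $\square$

### B. Screening a Node

One could run $\mathrm{Test}(K)$ with probability about $1/K$ for every power of two $K$. The expected cost would be $O(G(\tau)\log\tau)$. We use a sparser set of thresholds, and compensate by looking for a return shortly after the test stops. Put
$$L=\big\lceil\sqrt{\log_2\tau}\,\big\rceil,\qquad J=\lceil\log_L\tau\rceil,\qquad K_j=L^j\quad(0\le j\le J).$$
Then $L\ge2$ and $J+L\log L=O(\Lambda)$.

> **Algorithm 1: Screen$(i)$**
> 1. Choose $j\in\{0,\dots,J\}$ with probability $1/(2K_j)$. With the remaining probability, reject.
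> 2. Set $\sigma\leftarrow\mathrm{Test}(K_j)$.
> 3. Run a fresh walk from $i$ for $2\sigma$ steps, and toss a coin with heads probability $\sigma/\tau$. Reject if the walk avoids $i$ throughout $[\sigma,2\sigma)$ and the coin shows tails.
> 4. Set $\sigma'\leftarrow\mathrm{Test}(4LK_j)$, using a fresh walk. Accept if $\sigma'=\tau$, and reject otherwise.

Let $C$ be the number of walk steps taken. Always $C\le4\tau$, and $C\ge\tau$ on acceptance.

**Lemma 5.2.** Screen accepts with probability at least $g(\tau)/128$. For every integer $s\ge1$,
$$\mathbb E\min(C,s)=O\big(\Lambda\,G(\min(s,\tau))\big).\tag{3}$$

**Proof.** Let $\phi(t)$ be the probability that a walk from $i$ visits $i$ during $[t,2t)$. The strong Markov property at the first such visit gives the first two inequalities below, and monotonicity of $u_t$ gives the third:
$$G(2t)-G(t)\le\phi(t)G(t)\le G(3t)-G(t)\le2\big(G(2t)-G(t)\big).\tag{4}$$
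For a power of two $t\le\tau$, monotonicity also gives $G(\tau)\le G(t)+\frac\tau t(G(2t)-G(t))$. Therefore
$$g(\tau)\le g(t)\big(t/\tau+\phi(t)\big).\tag{5}$$

*Acceptance probability.* Since $1/\tau\le g(\tau)\le1$, some $K=K_j$ satisfies $K\le1/g(\tau)<LK$. Suppose this index is chosen.

We claim that $g(\sigma)\le8/K$ with probability at least $1/2$. This is immediate if $Kg(t)\le4$ for every power of two $t\le\tau$. Otherwise take the largest such $t$ with $Kg(t)>4$. Then $t<\tau$ and $g(t)\le2g(2t)\le8/K$. Lemma 5.1(a) gives $\mathbb P(\sigma\ge t)\ge1/2$, which proves the claim.

When $g(\sigma)\le8/K$, inequality (5) shows that Step 3 is passed with probability at least $g(\tau)/(2g(\sigma))\ge Kg(\tau)/16$. Step 4 accepts with probability at least $1/2$, by Lemma 5.1(a). The acceptance probability is thus at least
$$\frac1{2K}\cdot\frac12\cdot\frac{Kg(\tau)}{16}\cdot\frac12=\frac{g(\tau)}{128}.$$

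*Running time.* Since $G(2t)\le2G(t)$ and $C\le4\tau$, we may assume that $s\le\tau$ is a power of two. Define
$$x_j=\mathbb E\big[\phi(\sigma_{K_j})\,\mathbf 1\{\sigma_{K_j}<s\}\big]\le1,\qquad y_j=\frac{\mathbb E\min(\sigma_{4LK_j},s)}{2K_j}\le4LG(s),$$
where the last bound is Lemma 5.1(b).

Steps 2 and 3 contribute at most $3\min(\sigma,s)$ to $\min(C,s)$. Step 4 contributes only if $\sigma<s$. Given $\sigma$, entering Step 4 through the coin contributes at most $(\sigma/\tau)\tau=\sigma$ in expectation. Lemma 5.1(b) therefore gives
$$\mathbb E\min(C,s)\le4(J+1)G(s)+\sum_jx_jy_j .$$

Let $t^*\le s$ be the least power of two with $G(t^*)\ge G(s)/L$. Call $j$ *low* if $8LK_jg(t^*)\le1$. If a low index exists, then $t^*>1$, so $G(t^*)\le2G(s)/L$. For low $j$, Lemma 5.1(c) gives $y_j\le8LG(t^*)\le16G(s)$. The low indices thus contribute $O(JG(s))$.

For the other indices, the numbers $K_jg(t^*)$ exceed $1/(8L)$ and grow with ratio $L$. Hence
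$$\sum_{j\text{ not low}}\mathbb P(\sigma_{K_j}<t^*)\le\sum_{j\text{ not low}}\min\Big(1,\frac2{K_jg(t^*)}\Big)=O(1).$$
For each power of two $t\in[t^*,s)$, apply Lemma 5.1(b) at $t$ and Lemma 5.1(a) at $2t$:
$$\sum_j\mathbb P(\sigma_{K_j}=t)\le\sum_j\min\Big(2K_jg(t),\frac4{K_jg(t)}\Big)=O(1).$$
By (4) and the inequality $x-1\le\log_2x$ on $[1,2]$, we have $\phi(t)\le2\log_2(G(2t)/G(t))$. Summed over these $t$, the right side telescopes to at most $2\log_2L$.

It follows that $\sum_{j\text{ not low}}x_j=O(\log L)$, so these indices contribute $O(L\log L\cdot G(s))$. This proves (3). $\square$

Screen may accept more often than necessary. We correct this with a procedure Coin, which first runs Screen and returns tails on rejection. On acceptance, it repeats Screen independently until the next acceptance, and lets $B$ be the number of repetitions. It then draws a fresh copy of $V(\tau)$ and returns heads with probability $\min(1,BV(\tau)/\tau)$.

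**Lemma 5.3.** Coin takes expected time $O(\Lambda G(\tau))$, and its heads probability $\beta$ satisfies $g(\tau)/2048\le\beta\le g(\tau)$.

**Proof.** Let $a$ be the acceptance probability of Screen. The repetitions are started with probability $a$, and their mean number is $1/a$. By Wald's identity, their overall expected cost equals that of one run. The last walk costs $a\tau\le\mathbb EC$ steps in expectation. Now (3) with $s=4\tau$ gives the time bound.

The variable $BV(\tau)/\tau$ has mean $g(\tau)/a$, so $\beta\le g(\tau)$. Since $\mathbb EB^2\le2/a^2$, Lemma 3.1(c) bounds its second moment by four times its squared mean. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/16$. Thus $\beta\ge\frac1{16}\min(a,g(\tau)/2)\ge g(\tau)/2048$. $\square$

### C. Estimator for a Single Node

Put $\tilde Z_i=\sum_{t<\ell}b_t$. By Lemma 3.1(a), $(1-\epsilon/4)Z_i\le\tilde Z_i\le Z_i$. Let
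$$r_t=\max\big\{e^{-t/(2\tau)},\min(1,\ell\pi_i)\big\}.$$
Draw $U$ uniformly from $[0,1]$, let $I_t$ indicate that a fresh walk from $i$ is at $i$ at time $t$, and set
$$Y=\sum_{t<\ell}\frac{\mathbf 1\{U\le r_t\}}{r_t}(I_t-\pi_i).$$
The walk is run only while $t<\ell$ and $r_t\ge U$.

To generate the estimator $W_i$, run Coin. On tails set $W_i=0$. On heads, count the number $B'$ of further runs of Coin up to and including the next heads, and set $W_i=B'Y$.

**Lemma 5.4.** We have $\mathbb EW_i=\tilde Z_i$ and
$$\mathbb EW_i^2=O\big(\tau Z_i+\min(\ell Z_i,\tau\ell\pi_i)\big).$$
The expected time is $O((\Lambda+\ell/\tau)G(\tau))$. If $i$ is light, the second moment is $O(\tau Z_i)$ and the expected time is $O(\Lambda Z_i)$.

**Proof.** The mean is $\beta\cdot\beta^{-1}\cdot\mathbb EY=\tilde Z_i$. For $s\le t$,
$$\mathbb E(I_s-\pi_i)(I_t-\pi_i)=u_sb_{t-s}-\pi_ib_t\le u_sb_{t-s}.$$
The product of the corresponding two weights in $Y$ has mean $1/r_s$. Splitting time into blocks of length $\tau$ and using Lemma 3.1(a) gives $\sum_sb_se^{s/(2\tau)}\le5Z_i$. Consequently,
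$$\mathbb EY^2\le2Z_i\sum_{s<\ell}\frac{u_s}{r_s}\le2Z_i\big(5Z_i+\max(1,\ell\pi_i)\big)\le14Z_i^2+2\ell\pi_iZ_i .$$
Now $\mathbb EW_i^2\le2\,\mathbb EY^2/\beta$, and $\beta=\Omega(Z_i/\tau+\pi_i)$ by Lemmas 3.1(b) and 5.3. This proves the moment bound.

All runs of Coin together cost twice as much as one run in expectation. The variable $Y$ is generated with probability $\beta\le G(\tau)/\tau$, and takes $O(\sum_{t<\ell}r_t)=O(\ell)$ expected time.

If $i$ is light, then $\sum_{t<\ell}r_t\le3\tau+\ell^2\pi_i\le4\tau$, $\ell\pi_i\le1$ and $G(\tau)\le Z_i+1\le3Z_i$. The last two claims follow. $\square$

At a heavy node, $G(\tau)$ can be much larger than $Z_i$. In that case a stationary walk hits $i$ quickly, and (1) offers a second estimator. Let $T,T_1,T_2$ be independent hitting times of $i$ from $\pi$. Let $H$ be an independent Bernoulli variable with mean $\theta=\min(1,\ell\pi_i/\tau)$. Define
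$$X_i=\begin{cases}W_i,& i\text{ light},\\[2pt] W_i\,\mathbf 1\{T>\ell\}+\dfrac H\theta\,\mathbf 1\{T_1\le\ell\}\,\pi_iT_2,& i\text{ heavy}.\end{cases}\tag{6}$$

**Lemma 5.5.** We have $\tilde Z_i\le\mathbb EX_i\le Z_i$ and $\mathbb EX_i^2=O(\tau Z_i)$. With stationary samples, $X_i$ can be generated in expected time $O((\Lambda+\ell/\tau)Z_i)$, and in expected time $O(\Lambda Z_i)$ if $i$ is light.

**Proof.** By Lemma 5.4 we may assume that $i$ is heavy. By (1), the mean is $\tilde Z_i\mathbb P(T>\ell)+Z_i\mathbb P(T\le\ell)$.

*Second moment.* Markov's inequality gives $\ell\pi_i\mathbb P(T>\ell)\le Z_i$. So the first summand of (6) has second moment $O(\tau Z_i)$. The second summand has second moment $\theta^{-1}\pi_i^2\mathbb P(T\le\ell)\mathbb ET^2$. By Lemma 3.2, this is at most $4\tau Z_i$ if $\theta<1$, and at most $2Z_i(Z_i+\tau\pi_i)\le4\tau Z_i$ if $\theta=1$.

*Running time.* Generate $T_1$ and $T_2$ only if $H=1$. This costs $O(1+\theta\,\mathbb ET)=O(Z_i\ell/\tau)$. Evaluate the first summand in three phases.

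1. Run the first call of Screen inside $W_i$. During each of its first $\tau$ steps, advance the walk defining $T$ by one step. Stop with value zero if Screen rejects or this walk is at $i$. The cost is $O(1+\min(C,T))$, because $C\le4\tau$. By independence, (3) and Lemma 3.1(b), its mean is $O(\Lambda(Z_i+\pi_i\mathbb ET))=O(\Lambda Z_i)$.
2. If we have not stopped, then $T>\tau$. Finish generating $W_i$. Since $\mathbb P(T>\tau)G(\tau)\le2Z_i$, this costs $O((\Lambda+\ell/\tau)Z_i)$ in expectation.
3. If the first run of Coin gave heads, continue the walk defining $T$ up to time $\min(T,\ell)$. The expected number of steps is at most $\beta\,\mathbb E\min(T,\ell)\le(Z_i/\tau+\pi_i)\min(\mathbb ET,\ell)\le(\ell/\tau+1)Z_i$. $\square$

### D. Sampling Algorithm

The required number of samples depends on $\delta$, so we search for it by halving a guess.

**Lemma 5.6.** Suppose that independent copies of $X$ can be generated in expected time $c$, where $|\mathbb EX-\delta|\le\epsilon\delta/4$ and $\operatorname{Var}X\le v\delta$. Suppose that $v$ and a number $D_0$ with $\delta\le D_0\le v/\epsilon^2$ are known. Then there is an algorithm that, with probability at least $1-\eta$, halts within time $O(\frac{cv}{\epsilon^2\delta}\log\frac1\eta)$ and returns $\hat\delta$ with $|\hat\delta-\delta|\le\epsilon\delta$.

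**Proof.** Start with the least power of two $D\ge D_0$. Average $\lceil1280v/(\epsilon^2D)\rceil$ fresh copies of $X$, obtaining $\bar X_D$. Return $\bar X_D$ if $\bar X_D\ge D$ or $D=1/2$. Otherwise halve $D$ and repeat.

By Chebyshev's inequality, $|\bar X_D-\mathbb EX|>\frac\epsilon4\max(D,\delta)$ has probability at most $\frac1{80}\min(D/\delta,\delta/D)$. These probabilities sum to at most $1/20$. Outside these events, $|\bar X_D-\delta|\le\frac\epsilon2\max(D,\delta)$ for every $D$.

In that case no round with $D>2\delta$ returns, so the output has error at most $\epsilon\delta$. Any round with $D\le\delta/2$ returns, so only rounds with $D>\delta/4$ are executed. Those rounds have total expected time $O(cv/(\epsilon^2\delta))$. By Markov's inequality, the procedure is correct and meets a bound of this order with probability at least $9/10$.

Interleave $O(\log\frac1\eta)$ independent runs, stop when three quarters have halted, and return the median of their outputs. By Hoeffding's inequality, with probability $1-\eta$ at least four fifths of the runs are correct and meet the time bound. The median is then correct. $\square$

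> **Algorithm 2: ScreenDelta$(\mathcal G,\tau,\epsilon,\eta)$**
> 1. To generate one copy of $X$, draw $i$ from $\pi$ and evaluate $X_i$ as in Lemma 5.5.
> 2. Return the estimate of Lemma 5.6, with $D_0=\tau$ and $v$ a sufficiently large constant multiple of $\tau$.

**Theorem 5.7.** Let $\mathcal G$ and $\tau$ be as in Section III, and let stationary samples be available. With probability at least $1-\eta$, Algorithm 2 returns $\hat\delta$ with $|\hat\delta-\delta|\le\epsilon\delta$ within time
$$O\Big(\frac\tau{\epsilon^2}\Big(\frac{\log\tau}{\log\log\tau}+\log\frac1\epsilon\Big)\log\frac1\eta\Big).$$
If all nodes are light, the term $\log\frac1\epsilon$ can be omitted.

**Proof.** Average the bounds of Lemma 5.5 over $i$ and use (2). The bias of $X$ is at most $\epsilon\delta/4$, and its second moment is $O(\tau\delta)$. Its expected cost is $O((\Lambda+\ell/\tau)\delta)$, or $O(\Lambda\delta)$ if all nodes are light. Apply Lemma 5.6. $\square$

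### E. Algorithm with Uniform Node Samples

**Theorem 5.8.** Let $\mathcal G$ in addition be simple and unweighted, and let only uniform node samples be available. With probability at least $1-\eta$, one can estimate $\delta$ to relative error $\epsilon$ within time
$$O\big(\ell\epsilon^{-2}(\Lambda+\ell/\tau)(1+\tau\|\pi\|_2^2)\log\tfrac1\eta\big).$$
If all nodes are promised to be light, time $O(\tau\epsilon^{-2}\Lambda\log\frac1\eta)$ suffices.

**Proof.** Let $\bar d=d_{\rm sum}/N$. A random neighbor of a uniform node equals $i$ with probability
$$\rho_i=\frac1N\sum_{j\sim i}\frac1{d_j}=\bar d\,\pi_i\mathbf Q_{ii}.$$
Since $\sum_{t\ge1}b_t\le\tau b_1$ and $\pi_i\le\mathbf Q_{ii}$, both $|Z_i-1|$ and $|\tilde Z_i-1|$ are at most $\tau\mathbf Q_{ii}$. As $\sum_i\rho_i=1$, we get $|\delta-1|\le\tau/\bar d$. If $\bar d\ge2\tau/\epsilon$, return 1.

Otherwise draw $i$ from $\rho$. Repeat a single $\mathbf Q$-step from $i$ until one ends at $i$, and let $B$ be the number of attempts. With independent copies $W_i^{(k)}$ of $W_i$, which need no node samples, put
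$$X=1+\frac1{\bar d}\sum_{k=1}^B\big(W_i^{(k)}-1\big).$$
Given $i$, we have $\mathbb EB=1/\mathbf Q_{ii}$ and $\mathbb EB^2\le2/\mathbf Q_{ii}^2$. Hence $\mathbb EX=\sum_i\pi_i\tilde Z_i$. Also $|\tilde Z_i-1|\le Z_i$, because $1/2\le\tilde Z_i\le Z_i$. Therefore
$$\operatorname{Var}X\le\frac1{\bar d}\sum_i\pi_i\Big(\mathbb EW_i^2+\frac{2(\tilde Z_i-1)^2}{\mathbf Q_{ii}}\Big)\le\frac1{\bar d}\sum_i\pi_i\big(\mathbb EW_i^2+2\tau Z_i\big).$$
The expected cost of $X$ is $O(\bar d)$ times the $\pi$-average of the cost of $W_i$.

By Lemma 5.4, we may take $v=O(\ell/\bar d)$ and $c=O(\bar d(\Lambda+\ell/\tau)(\delta+\tau\|\pi\|_2^2))$. If all nodes are light, we may take $v=O(\tau/\bar d)$ and $c=O(\bar d\Lambda\delta)$. In both cases choose $v\ge3\tau/\bar d$. Then $D_0=1+\tau/\bar d\le v/\epsilon^2$, and Lemma 5.6 applies. $\square$

## VI. Lower Bound for Estimating Opinion Disagreement

We build weighted networks in which rare gadgets at $\Theta(\Lambda)$ different scales contribute comparably to $\delta$. We then show that, on average, a query helps at only a bounded number of scales. Finally we convert the networks into sparse simple graphs. In this section a *step* means one neighbor query.

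### A. Hard Weighted Networks

Let $\tau$ be sufficiently large and put $h=\lfloor\sqrt\tau/3\rfloor$. From now on, $J$ is the largest integer with $J^J\le\sqrt h$, so that $J=\Theta(\Lambda)$.

Consider levels $0,\dots,J+1$ with masses
$$\mu_k=hJ^k\quad(0\le k\le J),\qquad \mu_{J+1}=h^2-\sum_{k\le J}\mu_k\ \ge\ \mu_J .$$
Levels $k$ and $k+1$ are joined by a conductance $c_k$. In *type* 0, we set $c_0=1$ and $c_1=\dots=c_J=J$. Type $j\in\{1,\dots,J\}$ is the same except that $c_j=0$.

The *level chain* moves from $k$ to an adjacent level with probability equal to the joining conductance divided by $\mu_k$, and otherwise stays at $k$. It is reversible with respect to $\mu$, and its holding probabilities are at least $1/2$.

A *gadget* has one node of degree $h$ at level 0, called its *hub*. It has $n\mu_k$ nodes of degree $1/n$ at each level $k\ge1$. A move in the gadget follows the level chain and then picks a uniform node of the resulting level.

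Take $n$ gadgets with types $\xi_1,\dots,\xi_n$, and let $\mathbf P_0$ be their block-diagonal transition matrix. Set
$$\mathbf P=(1-h^{-2})\mathbf P_0+h^{-2}\mathbf 1\pi^\top.\tag{7}$$
The weights $a_{uv}=d_u\mathbf P_{uv}$ are positive, symmetric and rational. They define a graph with relaxation time at most $h^2$. Its nodes and degrees do not depend on the types, and $\max_i\pi_i=1/(nh)$.

Define
$$p_j=\frac{\mu_j}{h^2J}\quad(1\le j\le J),\qquad p=\sum_jp_j\le\frac2{\sqrt h\,J}\le\min\Big(\frac1J,\frac1{120}\Big).$$
Under hypothesis $\mathsf H_0$, the types are independent, equal to $j\ge1$ with probability $p_j$ and to 0 otherwise. Under $\mathsf H_1$, the probabilities of the nonzero types are multiplied by $1+\gamma$ and the distribution is renormalized. Here $0<\gamma\le1$.

**Lemma 6.1.** As $n\to\infty$, $\delta$ converges in probability to constants $\delta_0\le7$ under $\mathsf H_0$ and $\delta_1\le13$ under $\mathsf H_1$. Moreover, $\delta_1-\delta_0\ge\gamma/10$.

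**Proof.** With $x=1-h^{-2}$, equation (7) gives $Z_i=\sum_tx^{2t}((\mathbf P_0^{2t})_{ii}-\pi_i)$. For a non-hub node, $(\mathbf P_0^{t})_{ii}\le1/n$ when $t\ge1$. Hence
$$\delta=1-\frac1h+\frac1n\sum_{v=1}^nz_{\xi_v}+o(1),\qquad z_j=\frac1h\sum_{t\ge0}x^{2t}f_j(2t),$$
where $f_j(t)$ is the $t$-step return probability to level 0 in type $j$.

Let $M_j$ be the total mass of the levels reachable from 0. Then $M_0=h^2$, and $\mu_j\le M_j\le2\mu_j$ for $j\ge1$. The level chain has nonnegative spectrum, so $f_j(t)\ge h/M_j$.

The mean passage time from a reachable level $k+1$ to level $k$ is at most $M_j/c_k$. The mean time to reach level 0 is therefore at most $2M_j$. Identity (1) for the level chain gives $\sum_t(f_j(t)-h/M_j)\le2h$. Since $h^2/2\le\sum_tx^{2t}\le h^2$, we obtain
$$z_0\le3,\qquad \frac{h^2}{4\mu_j}\le z_j\le\frac{3h^2}{\mu_j}\quad(j\ge1).$$

Thus $1/4\le\sum_{j\ge1}p_jz_j\le3$. The mean $\bar z$ of $z_\xi$ under $\mathsf H_0$ is at most 6. The mean under $\mathsf H_1$ is at most $2\bar z$, and exceeds $\bar z$ by
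$$\frac\gamma{1+\gamma p}\Big(\sum_{j\ge1}p_jz_j-p\bar z\Big)\ge\frac\gamma2\Big(\frac14-6p\Big)\ge\frac\gamma{10}.$$
The law of large numbers finishes the proof. $\square$

### B. Information Gained by Queries

Label the nodes at random and fix the number of queries. As $n\to\infty$, the probability that some non-hub node is returned twice tends to zero. Up to an error $o(1)$ in total variation, the queries can therefore be simulated with the following *ideal oracle*.

- All hubs are known.
- A non-hub node is represented by a fresh *token*, which shows its gadget but hides its level.
- At no cost, one can create a *free token* in any gadget. Its level $k\ge1$ is drawn in proportion to $\mu_k$.
- A step from a hub or a token follows the level chain, and returns either the hub or a new token.

Indeed, a stationary sample or a jump arising from the second term of (7) chooses a uniform gadget. It then returns the hub with probability $1/h$, and a free token otherwise. These choices do not depend on the types, so the simulator can make them itself.

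**Lemma 6.2.** For any algorithm taking at most $q$ steps with the ideal oracle, the Kullback–Leibler divergence of its transcript under $\mathsf H_0$ from that under $\mathsf H_1$ is at most $64\gamma^2q/(h^2J)$.

**Proof.** We may condition on the algorithm's own randomness.

*Reduction to one gadget.* Given the types, the probability of a transcript is a product with one factor for each gadget. Let $F_v$ be the posterior probability under $\mathsf H_0$ that $\xi_v\ne0$. The likelihood ratio of $\mathsf H_1$ to $\mathsf H_0$ is then $\prod_v(1+\gamma F_v)/(1+\gamma p)$. Since $\mathbb EF_v=p$, Taylor's theorem bounds the divergence by $\frac{\gamma^2}2\sum_v\operatorname{Var}F_v$.

Fix $v$. Let $\mathbb P_j$ be the law of the transcript under $\mathsf H_0$ given $\xi_v=j$, and let $\Delta_j$ be its total variation distance from $\mathbb P_0$. Bayes' formula gives
$$\operatorname{Var}F_v\le\mathbb E|F_v-p|=(1-p)\Big\|\sum_{j\ge1}p_j(\mathbb P_j-\mathbb P_0)\Big\|_1\le2\sum_{j\ge1}p_j\Delta_j .$$
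Let $s$ be the number of steps taken in gadget $v$, and write $\mathbb E_0$ for expectation given $\xi_v=0$. We will show that
$$\sum_{j\ge1}p_j\Delta_j\le\frac{32}{h^2J}\,\mathbb E_0s.\tag{8}$$
The quantities $\mathbb E_0s$ sum over $v$ to at most $q/(1-p)\le2q$, so (8) proves the lemma.

*Coupling types 0 and $j$.* The parent of a token is the token or hub whose step produced it. Call a token *rooted* if its line of parents ends at the hub rather than at a free token.

In type 0, mark a rooted token produced by a move from level $j$ to $j+1$. In type $j$, attempt this move with the same probability, but leave the new token at level $j$, and mark it. Descendants of marked tokens are marked too.

Steps from the hub and from unmarked rooted tokens follow the same rule in both types. Generate them, together with everything outside the gadget, from common randomness $\omega$. Call all other steps in the gadget *risky*. A step from a marked token has *risk* $1/\mu_j$, and a step from a token that is not rooted has risk $2/h^2$.

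Consider a third, *silent* run, in which every risky step is answered by a new token. Given $\omega$, this run is deterministic, so its risky steps form a fixed forest. Each of the two real runs agrees with it until a risky step returns the hub.

Take a risky step at depth $d$ in the forest. The probability that it is the first to return the hub is at most the probability that the level chain, started at the root of its tree, first hits 0 at time $d$. By reversibility, for a starting level $k\ge1$ the latter equals
$$\frac{\mu_0}{\mu_k}\,\mathbb P\big(\text{the chain from }0\text{ avoids }0\text{ at times }1,\dots,d\text{ and ends at }k\big).$$
The probabilities in this expression sum over $k$ to at most $c_0/\mu_0=1/\mu_0$. So the bound is at most $1/\mu_j$ for a marked root, whose level is $j$ or $j+1$. For a free root it is at most $1/(h^2-h)\le2/h^2$. In both types it is thus at most the risk of the step.

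Let $\Sigma$ be the total risk of the silent run, and $\Sigma_0$ that of the type-0 run. The union bound gives $\Delta_j\le\mathbb E\min(1,2\Sigma)$.

Each risk is at most $1/4$. The shortest initial segment of the silent run with risk at least $\min(\Sigma,1/4)$ therefore has risk at most $1/2$. Given $\omega$, the type-0 run follows this segment with probability at least $1/2$. Consequently,
$$\Delta_j\le4\,\mathbb E\min(\Sigma,\tfrac14)\le8\,\mathbb E_0\min(\Sigma_0,1)\le8\,\mathbb E_0\Big[\min\Big(1,\frac{s_j}{\mu_j}\Big)+\frac{2s}{h^2}\Big],\tag{9}$$
where $s_j$ counts the steps from tokens that are marked for the index $j$.

*Summing over scales.* In the type-0 run, let $k^*$ be the highest level of a rooted token, or 0 if there is none. Then $s_j=0$ for $j\ge k^*$. Bounding the term $j=k^*-1$ by $s$, we get
$$\sum_{j=1}^J\min(\mu_j,s_j)\le s+\sum_{j=1}^{J-1}\mu_j\mathbf 1\{k^*\ge j+2\}.$$
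For $j\le J-1$, a step from level $j+1$ moves up with probability $J/\mu_{j+1}=1/\mu_j$. So $\mu_j\mathbb P_0(k^*\ge j+2)$ is at most the expected number of steps from level $j+1$. The left side therefore has mean at most $2\,\mathbb E_0s$.

Multiply (9) by $p_j=\mu_j/(h^2J)$, sum over $j$, and use $p\le1/J$. This gives (8). $\square$

### C. Reduction to Sparse Simple Graphs

Choose an integer $\Gamma$ such that all $\Gamma a_{uv}$ are even integers, for every assignment of types. Form a graph $\mathcal G^*$ as follows. Join each pair $u\ne v$ by $\Gamma a_{uv}$ internally disjoint paths of length three. Attach $\Gamma a_{uu}/2$ triangles to each node $u$. Every path or triangle has two new nodes of degree two.

The graph $\mathcal G^*$ is simple and unweighted, and has at most $3/2$ times as many edges as nodes. Neither count depends on the types. An original node $u$ has stationary probability $\pi_u/3$.

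**Lemma 6.3.** The relaxation time of $\mathcal G^*$ is at most $9h^2\le\tau$. As $\Gamma\to\infty$, its opinion disagreement tends to $\delta+\frac8{27}\|\pi\|_2^2+\frac89$.

**Proof.** Stars denote quantities of $\mathcal G^*$. For $|z|<2$, eliminating the new nodes from $\mathbf D^*-z\mathbf A^*$ leaves the Schur complement
$$\frac\Gamma{4-z^2}\big((4-3z^2)\mathbf D-z^3\mathbf A\big).\tag{10}$$
Let $x\ne1$ be an eigenvalue of $\mathbf P^*$ with $|x|>1/2$. Taking $z=1/x$ shows that $y=4x^3-3x$ is an eigenvalue of $\mathbf P$, and $y\ne1$. Hence
$$h^{-2}\le1-y^2=(1-x^2)(4x^2-1)^2\le9(1-x^2),$$
which proves the first claim.

For $|z|<1$ put $w=z^3/(4-3z^2)$. Inverting (10) and taking the even part in $z$ gives, at an original node $u$,
$$\sum_tz^{2t}(\mathbf Q^{*t})_{uu}=\frac{4-z^2}{4-3z^2}\sum_tw^{2t}(\mathbf Q^t)_{uu}.$$
We have $1-w^2=(1-z^2)(4-z^2)^2/(4-3z^2)^2$. Subtracting $\pi_u/(3(1-z^2))$ from both sides and letting $z\uparrow1$ yields $Z_u^*=3Z_u+\frac89\pi_u$. The original nodes thus contribute $\delta+\frac8{27}\|\pi\|_2^2$.

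At a new node, $(\mathbf Q^{*t})_{ii}\to4^{-t}$ for each fixed $t$, uniformly in the node. This is because a walk that has left a path re-enters it within a fixed time with vanishing probability. The gap bound controls the tail of the series uniformly, so $Z_i^*\to4/3$. The new nodes have total stationary probability $2/3$, and contribute $8/9$ in the limit. $\square$

**Theorem 6.4.** There are absolute constants $\tau_0$ and $\epsilon_0>0$ such that the following holds for $\tau\ge\tau_0$, $\epsilon\le\epsilon_0$ and $\eta\le1/3$. Consider the connected non-bipartite simple unweighted graphs with $M\le3N/2$, relaxation time at most $\tau$ and only light nodes. Suppose that on every such graph an algorithm makes at most $q$ queries, with both kinds of node samples allowed, and estimates $\delta$ to relative error $\epsilon$ with probability at least $1-\eta$. Then
$$q=\Omega\Big(\frac\tau{\epsilon^2}\cdot\frac{\log\tau}{\log\log\tau}\cdot\log\frac1\eta\Big).$$

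**Proof.** Take $\gamma=300\epsilon\le1$. Run the algorithm on a randomly labeled $\mathcal G^*$, first choosing $n$ large and then $\Gamma$ large. This graph belongs to the stated class.

Each query can be simulated with at most one step in the weighted graph:

- For a step from an original node $u$, take a weighted step to some $v$. Create a fresh path from $u$ to $v$ and return its first inner node.
- Steps from new nodes and degree queries need no information about the types.
- A stationary sample is a stationary original node with probability $1/3$. Otherwise it is the result of one step from such a node.
- A uniform sample has the latter distribution, up to $o(1)$.

Apart from the error in uniform samples, the simulation fails only if some path is drawn twice. This has probability $o(1)$ as $\Gamma\to\infty$.

By Lemmas 6.1 and 6.3, the disagreement of $\mathcal G^*$ concentrates at $\delta_0+8/9\le8$ under $\mathsf H_0$, and at $\delta_1+8/9\le14$ under $\mathsf H_1$. These values differ by at least $\gamma/10>22\epsilon$. We thus obtain a test that takes at most $q$ steps with the ideal oracle, and errs with probability at most $\eta+o(1)$ under each hypothesis.

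The data-processing inequality and Lemma 6.2 give, in the limit,
$$\frac{64\gamma^2q}{h^2J}\ge(1-2\eta)\ln\frac{1-\eta}\eta=\Omega\Big(\log\frac1\eta\Big).$$
Since $h^2J=\Theta(\tau\Lambda)$, the theorem follows. $\square$

## VII. Conclusions

We gave algorithms that estimate opinion disagreement to relative error in time independent of the network size, given a relaxation time bound $\tau$. With stationary samples, large $\tau$ and small $\epsilon$, the worst-case complexity on large networks is
$$\Theta\Big(\frac{\tau}{\epsilon^2}\cdot\frac{\log\tau}{\log\log\tau}\cdot\log\frac1\eta\Big),$$
provided all nodes are light or $\epsilon\ge\tau^{-1/\log_2\log_2\tau}$. The same complexity holds with uniform samples on simple unweighted graphs whose nodes are all light.

With heavy nodes, two gaps remain. One is the term $\log(1/\epsilon)$ in Theorem 5.7 at very high accuracy. The other is the excess of the general bound in Theorem 5.8 over the lower bound. The results are theoretical, and the constants have not been optimized for implementation.

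## References

[1] W. Xu, Y. Sun, M. Zhu, Z. Zhang, and Z. Zhang, "Behavior and sublinear algorithm for opinion disagreement on noisy social networks," arXiv:2604.01890, 2026.

[2] M. H. DeGroot, "Reaching a consensus," *J. Am. Stat. Assoc.*, vol. 69, pp. 118–121, 1974.

[3] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, pp. 33–46, 2007.

[4] A. Jadbabaie and A. Olshevsky, "Scaling laws for consensus protocols subject to noise," *IEEE Trans. Autom. Control*, vol. 64, pp. 1389–1402, 2019.

[5] S. Li, X. Huang, and C.-H. Lee, "An efficient and scalable algorithm for estimating Kemeny's constant of a Markov chain on large graphs," in *Proc. KDD*, 2021.

[6] H. Xia and Z. Zhang, "Fast computation of Kemeny's constant for directed graphs," in *Proc. KDD*, 2024; arXiv:2409.05471.

[7] R. Lyons and S. Oveis Gharan, "Sharp bounds on random walk eigenvalues via spectral embedding," arXiv:1211.0589.

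[8] D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant, "Approximating the spectrum of a graph," in *Proc. KDD*, 2018.

[9] D. Cai, X. Chen, and P. Peng, "Effective resistances in non-expander graphs," arXiv:2307.01218, 2023.

[10] G. Cui, Z. Wei, and M. Yang, "Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance," arXiv:2609.12076, 2026.

[11] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[12] O. Goldreich, *Introduction to Property Testing*. Cambridge University Press, 2017.

[13] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, vol. 10, pp. 429–448, 1989.

[14] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, pp. 1026–1043, 2015.

[15] D. Aldous and M. Brown, "Inequalities for rare events in time-reversible Markov chains I," in *Stochastic Inequalities*, IMS, 1992.

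[16] T. Eden and W. Rosenbaum, "On sampling edges almost uniformly," arXiv:1706.09748, 2017.

[17] J. C. H. Lee and P. Valiant, "Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins," in *Proc. SODA*, 2021.

[18] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.

[19] M. D. Vose, "A linear algorithm for generating random numbers with a given distribution," *IEEE Trans. Softw. Eng.*, vol. 17, pp. 972–975, 1991.
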